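\documentclass[12pt]{amsart}
\usepackage[hmargin=0.75in,height=9in]{geometry}
\usepackage{amssymb,amsthm,times}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assump}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\diff}{\,{\rm d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eq}{\mathbf{e}_q}
\newcommand{\one}{\mathbf{1}}
\newcommand{\J}{\mathcal{J}}

\title[Refraction Strategies with Finite Fuel]{Optimality of Refraction Strategies for L\'evy Processes with Finite Fuel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the one-sided control of a L\'evy process when both the rate and the total amount of control are bounded. For any real L\'evy process and any convex running cost satisfying a moment condition, we reduce this two-dimensional discounted problem exactly to one finite-horizon optimal stopping problem. Its horizon is the time needed to burn the remaining fuel, and it is optimal to refract the process at its stopping boundary. For quadratic and exponential costs we also solve the three-dimensional problem in which all the fuel must be spent by a deadline. There the threshold is a function of the fuel plus a function of the spare time. The proofs rest on a fluctuation identity that extends the Wendel--Dassios identity to curved boundaries. We apply the results to time to build and to fixed-volume swing contracts.

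\noindent\small{\textbf{Key words:} stochastic control; finite fuel; refracted L\'evy processes; Wiener--Hopf factorization; optimal stopping}
\end{abstract}

\maketitle

\section{Introduction}

We consider a controller who pushes a L\'evy process $X$ downward at a rate of at most $\delta$, and by a total amount of at most $y$, called the \emph{fuel}. She pays a convex running cost $h$ and a price $\beta$ per unit of control, both discounted at rate $q$. Our aim is to find the optimal strategy and the value function, with no restriction on the direction or the activity of the jumps.

The case $y=\infty$ was solved for spectrally negative $X$ by Hern\'andez-Hern\'andez, P\'erez and Yamazaki \cite{HPY}. They showed that one should push at full rate above a constant threshold, which produces the refracted process of Kyprianou and Loeffen \cite{KL}. Noba, P\'erez and Yamazaki \cite{NPY} extended this to two-sided jumps, under well-posedness and smoothness assumptions. A motivating example in \cite{HPY} is the Swiss currency ceiling, which was given up when defending it became too costly. A bound on the rate captures only part of such a situation, since the controller can still intervene forever.

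Bounded velocity and finite fuel go back to Bene\v{s}, Shepp and Witsenhausen \cite{BSW}, who solved them as separate problems for Brownian motion. In one-sided problems without a bound on the rate, fuel causes little trouble: one acts as if it were unlimited until it runs out (Karatzas \cite{Kar}; see also Bank \cite{Bank}). With both constraints this rule fails, and the threshold becomes a free boundary. Both are present in the extraction of a finite reserve \cite{BS}, in the time-to-build model of Majd and Pindyck \cite{MP,MW}, and in swing contracts \cite{BLN,BD}. In those works the value is characterized by a partial differential equation, or a backward stochastic one, and the boundary, where it is computed, is found numerically. To our knowledge the reductions below are new even for Brownian motion.

Let $\overline X$ and $\underline X$ be the running supremum and infimum of $X$, let $\eq$ be an independent exponential time of rate $q$, and put $Y_t:=X_t-\delta t$. Define
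\begin{equation}\label{GV}
G(x):=\frac{\delta}{q}\,\E\big[h'(x+\underline X_{\eq})-q\beta\big],\qquad
V(x,w):=\sup_{\tau\le w}\E\int_0^\tau \e^{-qt}G(x+Y_t)\diff t,
\end{equation}
where $\tau$ runs over stopping times. Let $b(w):=\sup\{x:V(x,w)=0\}$ be the stopping boundary. Under a moment condition, we prove in Theorem \ref{main} that the minimal cost is
\begin{equation}\label{value}
v(x,y)=\E\int_0^\infty \e^{-qt}h(x+X_t)\diff t-\E\big[V(x+\overline X_{\eq},\,y/\delta)\big],
\end{equation}
and that it is optimal to refract at $b(y'/\delta)$ when the fuel left is $y'$. Thus a controller who may pause and resume at will is replaced by one who may only quit once. The right to pause is accounted for entirely by the two Wiener--Hopf factors of $X$. This differs from the link between singular control and stopping \cite{KS}, where the stopping problem has the same horizon as the control problem and yields the derivative of the value.

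Our second result, Theorem \ref{deadline}, adds a date by which all the fuel must be spent. The state now consists of position, fuel and time. For quadratic and exponential costs, the free surface turns out to be the sum of two stopping boundaries, each a function of one variable.

We proceed in three steps.
\begin{enumerate}
\item We construct the process refracted along an arbitrary upper semicontinuous curve, and express its expected rewards through the process \emph{killed} at that curve (Proposition \ref{intertwine}).
\item We take the curve to be the boundary of a stopping problem, and verify optimality. No smoothness of the value function is needed.
\item We bound $b$ explicitly. For differentiable and strictly convex $h$ whose slope takes the value $q\beta$, we characterize $b$ by an integral equation. The same equation leads to the solution with a deadline.
\end{enumerate}

Several ingredients are known. Writing a reward as an expected function of the supremum is a standard method in one-sided stopping \cite{NS,CST}, and its general form is due to Bank and El Karoui \cite{BE}. Our integral equation is an instance of their representation. Our approximating strategies are multiple stopping rules with a waiting period, for which threshold rules are studied in \cite{CT,CL,LYZ}. For a flat curve, Corollary \ref{dassios} is the identity of Wendel \cite{Wen} and Dassios \cite{Das}. The restart arguments in Section \ref{sec_threshold} and the ratios in Section \ref{sec_deadline} come from the theory of Gittins indices \cite{Whi,Nash,KV,KM}.

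Section \ref{sec_model} sets out the model. Section \ref{sec_refraction} treats refraction along a curve, and Section \ref{sec_verification} proves optimality. Section \ref{sec_threshold} studies the threshold, Section \ref{sec_deadline} the deadline, and Section \ref{sec_examples} gives examples.

\section{Mathematical Model}\label{sec_model}

Let $X$ be a real L\'evy process with $X_0=0$, with its completed natural filtration $(\mathcal F_t)$. Monotone and compound Poisson processes are allowed. Fix $q,\delta>0$, $\beta\in\R$, an initial position $x\in\R$ and an amount of fuel $y\in(0,\infty]$.

\begin{assump}\label{A1}
There are $p\ge1$ and $\theta\ge0$ with $\E|X_1|^p<\infty$ and $\E[\e^{\theta X_1}]<\e^q$. The function $h$ is convex, and $|h|\le C\omega$, where $\omega(z):=1+|z|^p+\e^{\theta z}$.
\end{assump}

This is assumed throughout. With $\theta=0$ it covers the setting of \cite{HPY}. We write $h'$ for the left derivative, which is also bounded by a multiple of $\omega$.

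A control is a process $L_t=\int_0^t\ell_s\diff s$, with $\ell$ progressively measurable, $0\le\ell\le\delta$ and $L_\infty\le y$. With $U_t:=x+X_t-L_t$, the problem is to find
\begin{equation}\label{problem}
v(x,y):=\inf_L v_L(x),\qquad v_L(x):=\E\int_0^\infty \e^{-qt}\big(h(U_t)+\beta\ell_t\big)\diff t .
\end{equation}

We use the Wiener--Hopf factorization in the following form \cite[Section 45]{Sato}. The variables $\overline X_{\eq}$ and $X_{\eq}-\overline X_{\eq}$ are independent, and the second has the law of $\underline X_{\eq}$. Set
\[
P^+\phi(z):=\E\phi(z+\overline X_{\eq}),\quad P^-\phi(z):=\E\phi(z+\underline X_{\eq}),\quad
R_w\phi(z):=\int_0^{w^+}\e^{-qt}\E\phi(z+X_t)\diff t .
\]
Then
\begin{equation}\label{WH}
qR_\infty=P^+P^- .
\end{equation}
In particular $\E\exp(\theta\overline X_{\eq})<\infty$, and the same holds for a slightly smaller $q$. Since also $\E\sup_{r\le t}|X_r|^p\le C(1+t)^p$, we have
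\begin{equation}\label{dom}
\E\int_0^\infty \e^{-qt}(1+t)^p\sup_{r\le t}\omega(X_r)\diff t<\infty .
\end{equation}
Together with $\omega(z+z')\le C\omega(z)\omega(z')$, this justifies our uses of Fubini's theorem, Fatou's lemma and dominated convergence.

It costs nothing to treat a more general problem. A \emph{clock} is a nondecreasing $1$-Lipschitz function $A$ on $[0,\infty)$ with $A_0=0$. We think of $A_t$ as the working time and of $t-A_t$ as the idle time. A \emph{strategy} is an adapted process whose paths are clocks. Given $T\in(0,\infty]$, we maximize
\begin{equation}\label{J}
J(A):=\E\int_0^\infty \e^{-qt}\int_0^{A_t}f(x+X_t,s)\diff s\diff t
\end{equation}
over strategies $A\le T$.

\begin{assump}\label{A2}
The function $f(z,s)$ is lower semicontinuous on $\R\times[0,T)$, is nondecreasing in $z$, and satisfies $|f(z,s)|\le C(1+s)^p\omega(z)$. It is set to $0$ for $s\ge T$.
\end{assump}

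No monotonicity in $s$ is assumed, so $J$ need not be concave. Problem \eqref{problem} is the case
\begin{equation}\label{special}
T=y/\delta,\qquad f(z,s)=\delta\big(h'(z-\delta s)-q\beta\big),\qquad v_L(x)=R_\infty h(x)-J(L/\delta).
\end{equation}

For $H\in(0,\infty]$, let $\underline A^H_t:=(t-H)^+\wedge T$. This clock idles for a time $H$ and then works until it reaches $T$. Note that $\underline A^\infty=0$.

\begin{lemma}\label{rewrite}
For every strategy $A\le T$,
\[
J(A\vee\underline A^H)-J(\underline A^H)=\E\int_0^\infty \e^{-qt}R_{H-(t-A_t)}[f(\cdot,A_t)](x+X_t)\diff A_t .
\]
\end{lemma}

\begin{proof}
For $0<s<T$, we have $s>\underline A^H_r$ if and only if $r<H+s$. Hence
\[
\int_{\underline A^H_r}^{A_r\vee\underline A^H_r}f(x+X_r,s)\diff s=\int_0^r f(x+X_r,A_t)\one_{\{r<H+A_t\}}\diff A_t .
\]
Multiply by $\e^{-qr}$, integrate over $r$ first, and condition on $\mathcal F_t$.
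\end{proof}

\section{Refraction Strategies}\label{sec_refraction}

In this section we fix $H\in(0,\infty]$ and a bounded, uniformly continuous function $a:[0,\infty)\to\R$. For $u\ge0$ define the convolution operator
\begin{equation}\label{Q}
Q_u\phi(z):=\E\int_0^{(H-u)^+}q\e^{-qt}\,\phi\Big(z+\sup_{r\le t}\{X_r-a(u+r)\}\Big)\diff t .
\end{equation}
Problem \eqref{problem} needs only $H=\infty$ and $a=0$, for which $Q_u=P^+$. The general case is used in Section \ref{sec_deadline}. For a strategy $A$ and a Borel function $F(z,s)$ with the growth allowed in Assumption \ref{A2}, put
\[
\J_F(A):=\E\int_0^\infty \e^{-qt}Q_{t-A_t}[F(\cdot,A_t)](x+X_t)\diff A_t .
\]
We will often use the following fact: if clocks $B^n$ converge locally uniformly to $A$, then $\dot B^n\to\dot A$ weakly$^*$ in $L^\infty$.

\subsection{Block strategies}

Let $\Delta>0$, and let $S_0,S_1,\dots$ be stopping times, possibly infinite, with $S_{k+1}\ge S_k+\Delta$. The corresponding \emph{block strategy} $B$ has rate $1$ on the intervals $[S_k,S_k+\Delta)$ and rate $0$ elsewhere. Block $k$ may begin from time $S_k'$ on, where $S_0':=0$ and $S_k':=S_{k-1}+\Delta$. Put
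\[
Z^k_t:=x+X_t-a(t-k\Delta),\qquad t\ge k\Delta .
\]
We say that $B$ has \emph{levels} $c_k\in[-\infty,\infty]$ if $S_k=\inf\{t\ge S_k':Z^k_t>c_k\}$ for all $k$. Define
\begin{align*}
P_\Delta\phi(z)&:=\e^{-q\Delta}\E\phi(z+X_\Delta), &
K_kF(z)&:=\E\int_0^\Delta \e^{-qr}F(z+X_r,k\Delta+r)\diff r,\\
\Lambda_k(\phi)&:=\E\big[\e^{-qS_k}Q_{S_k-k\Delta}\phi(x+X_{S_k})\big], &
\Lambda'_k(\phi)&:=\E\big[\e^{-qS'_k}Q_{S'_k-k\Delta}\phi(x+X_{S'_k})\big].
\end{align*}
Terms at infinite times are zero.

\begin{lemma}\label{block}
For every block strategy $B$ and Borel $\phi$ with $|\phi|\le C\omega$, the following hold.
\begin{enumerate}
\item $\Lambda_0'(\phi)=Q_0\phi(x)$, $\ \Lambda'_{k+1}(\phi)=\Lambda_k(P_\Delta\phi)$, and $\J_F(B)=\sum_k\Lambda_k(K_kF)$.
\item If $\phi$ is nonnegative and nondecreasing, then $\Lambda_k(\phi)\le\Lambda'_k(\phi)$.
\item If $B$ has levels $(c_k)$, then $\Lambda_k(\phi)=\Lambda'_k(\phi\one_{(c_k,\infty)})$.
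\end{enumerate}
\end{lemma}

\begin{proof}
During block $k$ the idle time is constant and equal to $S_k-k\Delta$. Part (1) then follows from the strong Markov property at $S_k$, because $Q_u$ commutes with the transition operators of $X$.

For any stopping time $S\ge k\Delta$, the strong Markov property gives
\[
\E\big[\e^{-qS}Q_{S-k\Delta}\phi(x+X_S)\big]=\E\int_S^\infty q\e^{-qt}\one_{\{t<H+k\Delta\}}\,\phi\Big(\sup_{S\le r\le t}Z^k_r\Big)\diff t .
\]
Under the hypothesis of (2), the integral on the right can only decrease when $S_k'$ is replaced by $S_k$. For (3), note that $Z^k\le c_k$ on $[S_k',S_k)$. So the supremum of $Z^k$ over $[S_k',t]$ is at most $c_k$ when $t<S_k$. When $t>S_k$, it exceeds $c_k$ and equals the supremum over $[S_k,t]$.
\end{proof}

Suppose that $B$ has levels $(c_k)$, and let $\one_k$ denote multiplication by $\one_{(c_k,\infty)}$. Iterating (1) and (3) gives
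\[
\Lambda_k(K_kF)=Q_0[\one_0P_\Delta\one_1P_\Delta\cdots\one_kK_kF](x).
\]
Summing over $k$, we obtain
\begin{equation}\label{discrete}
\J_F(B)=Q_0\Big[z\mapsto\E\int_0^{\rho(z)}\e^{-qs}F(z+X_s,s)\diff s\Big](x),
\end{equation}
where $\rho(z):=\inf\{k\Delta:z+X_{k\Delta}\le c_k\}$. Waiting below the levels has turned into being killed below them.

\subsection{Refraction along a curve}

Let $c:[0,\infty)\to[-\infty,\infty]$ be upper semicontinuous, so that $O:=\{(z,s):z>c(s)\}$ is open in $\R\times[0,\infty)$. For a clock $A$ write
\[
Z^A_t:=x+X_t-a(t-A_t).
\]
Given the path of $X$, let $\mathcal A_c$ be the set of clocks with $\dot A_t=1$ for a.e.\ $t$ such that $Z^A_t>c(A_t)$. The \emph{refraction strategy} $A^c$ is the least element of $\mathcal A_c$. We now show that it exists.

Let $O_n$ be the set of points at distance more than $1/n$ from the complement of $O$, in the maximum norm. Its sections are half-lines $(c^n(s),\infty)$. Choose $\varepsilon_n\in(0,1/(4n)]$ such that $|a(u)-a(u')|\le1/(4n)$ whenever $|u-u'|\le\varepsilon_n$. For $\Delta_n\in(0,1/(4n)]$, let
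\[
E_n:=\Big\{t\le n:\sup_{(t-\Delta_n)^+\le r\le t}|X_t-X_r|>\frac1{4n}\Big\}.
\]
As $X$ is c\`adl\`ag, we can take $\Delta_n$ so small that
\begin{equation}\label{choice}
\p\{\mathrm{Leb}(E_n)\ge\varepsilon_n\}\le2^{-n},\qquad \p\Big\{\sup_{r\le\Delta_n}|X_r|>\frac1n\Big\}\le\frac1n .
\end{equation}
Let $B^n$ be the block strategy with step $\Delta_n$ and levels $c^n(k\Delta_n)$.

\begin{lemma}\label{construct}
Almost surely, $\mathcal A_c$ has a least element $A^c$, and $B^n\to A^c$ locally uniformly. In particular $A^c$ is a strategy. Moreover:
\begin{enumerate}
\item If $c=\infty$ on $[T,\infty)$, then $A^c\le T$.
\item If $c$ is monotone, then $\dot A^c_t=0$ for a.e.\ $t$ such that $Z^{A^c}_t<c(A^c_t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the Borel--Cantelli lemma, $\mathrm{Leb}(E_n)<\varepsilon_n$ for all large $n$. Fix such an $n$ and any $A\in\mathcal A_c$. Suppose that $t\in[0,n]\setminus E_n$ lies in block $k$ of $B^n$, and that $0<B^n_t-A_t<\varepsilon_n$. By right-continuity, the starting point $(Z^k_{S_k},k\Delta_n)$ of the block is at distance at least $1/n$ from the complement of $O$. The point $(Z^A_t,A_t)$ differs from it by at most $1/(2n)$ in each coordinate, so it lies in $O$. Thus $\dot A_t=1$ for a.e.\ such $t$. It follows that the derivative of $(B^n-A)^+\wedge\varepsilon_n$ is at most $\one_{E_n}$ a.e.\ on $[0,n]$. Therefore
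\begin{equation}\label{compare}
B^n\le A+\varepsilon_n\quad\text{on }[0,n].
\end{equation}

Clocks form a compact set under locally uniform convergence. Let $B$ be the limit of a subsequence of $(B^n)$. If $(Z^B_t,B_t)\in O$, then $(Z^{B^n}_t,B^n_t)\in O_n$ far enough along the subsequence, and so $t$ lies in a block of $B^n$. By weak$^*$ convergence, $B\in\mathcal A_c$. By \eqref{compare}, $B$ is the least element. Hence the whole sequence converges to it.

Claim (1) holds because $t\mapsto t\wedge T$ then belongs to $\mathcal A_c$. For (2), let $t$ be a continuity point of $X$ such that $c$ is continuous at $A^c_t$. If $t$ lies in a block of $B^n$ for infinitely many $n$, the starting points of these blocks are in $O$ and converge to $(Z^{A^c}_t,A^c_t)$. This forces $Z^{A^c}_t\ge c(A^c_t)$. Weak$^*$ convergence now gives (2), except at times when $A^c_t$ is one of the countably many discontinuities of $c$. At a.e.\ such time $\dot A^c_t=0$ in any case.
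\end{proof}

On the curve itself the rate may lie strictly between $0$ and $1$. This already happens with unlimited fuel when $X$ has bounded variation and drift in $(0,\delta)$; see \cite{NPY}.

\subsection{The expected reward in terms of the killed process}

Let $\sigma(z):=\inf\{s\ge0:z+X_s\le c(s)\}$.

\begin{proposition}\label{intertwine}
For every upper semicontinuous $c$,
\[
\J_F(A^c)=Q_0\Big[z\mapsto\E\int_0^{\sigma(z)}\e^{-qs}F(z+X_s,s)\diff s\Big](x).
\]
\end{proposition}

\begin{proof}
Each side is the integral of $F$ against a finite measure, so we may assume that $F$ is bounded and continuous. Then $Q_u[F(\cdot,s)](z)$ is bounded and continuous in $(z,u,s)$. Lemma \ref{construct} gives $\J_F(B^n)\to\J_F(A^c)$. By \eqref{discrete}, it remains to show for each $z$ that the time $\rho_n(z)$ associated with $B^n$ tends to $\sigma(z)$ in probability.

Let $\eta_n$ be the first exit time of $(z+X_s,s)$ from $O_n$. Then $\eta_n\le\rho_n(z)$, and $\eta_n$ increases to some $\eta\le\sigma(z)$. On $\{\eta<\infty\}$, quasi-left-continuity gives $X_{\eta_n}\to X_\eta$ a.s., so $(z+X_\eta,\eta)\notin O$. Hence $\eta=\sigma(z)$ and $\liminf\rho_n(z)\ge\sigma(z)$.

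If $\sigma(z)<\infty$, the process is outside $O$ at that time. By \eqref{choice} and the strong Markov property, it is outside $O_n$ at the next multiple of $\Delta_n$, except on an event of probability at most $1/n$. Off this event, $\rho_n(z)\le\sigma(z)+\Delta_n$.
\end{proof}

For bounded $F$ no moment condition was used. We therefore obtain the law of the working time for every L\'evy process.

\begin{corollary}\label{dassios}
Let $a=0$, let $c$ be upper semicontinuous, and let $X'$ be an independent copy of $X$. For $0\le s<t$,
\[
\p\{A^c_t>s\}=\p\big\{x+\overline X_{t-s}+X'_r>c(r)\ \text{for all }r\in[0,s]\big\}.
\]
\end{corollary}

\begin{proof}
Put $\pi_s(z):=\p\{\sigma(z)>s\}$, so that the right side is $\E\pi_s(x+\overline X_{t-s})$. Apply Proposition \ref{intertwine} with $H=\infty$ to functions of $s$ alone. This gives
\[
\p\{A^c_{\eq}>s\}=\e^{-qs}\,\E\pi_s(x+\overline X_{\eq})
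\]
for a.e.\ $s$, and then for all $s$ by right-continuity. Since $q>0$ is arbitrary, the claim holds for a.e.\ $t>s$. The function $\pi_s$ is left-continuous, because $\eta_n\le\sigma(z-1/n)\le\sigma(z)$. Hence both sides are left-continuous in $t$.
\end{proof}

When $c=0$, $A^c_t$ is the time spent by $x+X$ in $(0,\infty)$ up to $t$, and the corollary is the quantile identity of \cite{Wen,Das}.

\section{Verification of optimality}\label{sec_verification}

\subsection{Verification lemma}

Let $\gamma$ be a function satisfying Assumption \ref{A2}. Define
\begin{equation}\label{N}
N(z,s):=\sup_{\tau\le(T-s)^+}\E\int_0^\tau \e^{-qr}\gamma(z+X_r,s+r)\diff r,\qquad c(s):=\sup\{z:N(z,s)=0\},
\end{equation}
where $\sup\emptyset=-\infty$, and $\tau=\infty$ is allowed if $T=\infty$. The function $N$ is nonnegative, is nondecreasing in $z$, and satisfies the same growth bound as $\gamma$. By Fatou's lemma it is lower semicontinuous. Hence $\{N>0\}=\{z>c(s)\}$ is open, $c$ is upper semicontinuous, and $c=\infty$ on $[T,\infty)$.

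We use the basic theorem of optimal stopping \cite{EK,PS}. For a reward process that is continuous on $[0,\infty]$ and has an integrable supremum norm, the Snell envelope is a supermartingale, and the first time it meets the reward is optimal. In our problem started from $(z,0)$, the envelope exceeds the reward at any stopping time $\tau$ by $\e^{-q\tau}N(z+X_\tau,\tau)$, by the strong Markov property. As $\{N=0\}$ is closed, it follows that $\sigma(z)$ is optimal for $N(z,0)$. With $N_k:=N(\cdot,k\Delta)$, the supermartingale property gives
\begin{equation}\label{DP}
N_k\ge K_k\gamma+P_\Delta N_{k+1}.
\end{equation}

\begin{lemma}[Verification lemma]\label{verify}
Let $H$ and $a$ be as in Section \ref{sec_refraction}. For every strategy $A\le T$ we have $\J_\gamma(A)\le Q_0[N(\cdot,0)](x)$. Equality holds for $A=A^c$.
\end{lemma}

\begin{proof}
We have $A^c\le T$ by Lemma \ref{construct}. The equality follows from Proposition \ref{intertwine} and the optimality of $\sigma(z)$.

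Let $B$ be a block strategy. By Lemma \ref{block}(2), \eqref{DP} and Lemma \ref{block}(1),
\[
\Lambda'_k(N_k)\ge\Lambda_k(N_k)\ge\Lambda_k(K_k\gamma)+\Lambda'_{k+1}(N_{k+1}).
\]
Summing over $k$ and using $N\ge0$ gives $\J_\gamma(B)\le Q_0N_0(x)$.

Now let $A\le T$ be any strategy. Choose $\Delta$ so that $T/\Delta$ is an integer if $T<\infty$. The times $S_k:=\inf\{t:A_t>k\Delta\}$ define a block strategy $B$ with $A\le B\le(A+\Delta)\wedge T$. Write $\Gamma^A_t:=Q_{t-A_t}[\gamma(\cdot,A_t)](x+X_t)$. By Fatou's lemma, $Q_u[\gamma(\cdot,s)](z)$ is lower semicontinuous in $(z,u,s)$ for $s<T$. Also $B_t=A_t$ whenever $A_t=T$. Thus $\liminf_{\Delta\to0}\Gamma^B_t\ge\Gamma^A_t$ for all $t$. Now
\[
\J_\gamma(B)-\J_\gamma(A)=\E\int_0^\infty \e^{-qt}(\Gamma^B_t-\Gamma^A_t)\dot B_t\diff t+\E\int_0^\infty \e^{-qt}\Gamma^A_t(\dot B_t-\dot A_t)\diff t .
\]
As $\Delta\to0$, the first term has a nonnegative lower limit, and the second tends to $0$. The inequality follows.
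\end{proof}

\subsection{Optimality of refraction}

Take $H=\infty$, $a=0$ and $\gamma(\cdot,s):=q^{-1}P^-f(\cdot,s)$. This $\gamma$ inherits Assumption \ref{A2} from $f$. By Lemma \ref{rewrite} and \eqref{WH}, we have $J=\J_\gamma$. Lemma \ref{verify} therefore solves the general problem.

\begin{theorem}\label{general}
Under Assumptions \ref{A1} and \ref{A2}, define $N$ and $c$ by \eqref{N} with $\gamma(z,s)=q^{-1}\E f(z+\underline X_{\eq},s)$. Then $A^c$, with $a=0$, maximizes \eqref{J} over strategies $A\le T$, and
\[
J(A^c)=\E\big[N(x+\overline X_{\eq},0)\big].
\]
\end{theorem}

For the finite-fuel problem this takes the following form.

\begin{theorem}\label{main}
Under Assumption \ref{A1}, let $V$ be given by \eqref{GV}, and let $b(w):=\sup\{x:V(x,w)=0\}$. For all $x\in\R$ and $y\in(0,\infty]$, the value function is given by \eqref{value}. There is exactly one control $L$ such that, for a.e.\ $t$ with $L_t<y$,
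\begin{equation}\label{feedback}
\ell_t=\delta\ \text{ if }\ U_t>b\Big(\frac{y-L_t}\delta\Big),\qquad \ell_t=0\ \text{ if }\ U_t<b\Big(\frac{y-L_t}\delta\Big),
\end{equation}
and this control is optimal.
\end{theorem}

\begin{proof}
In the case \eqref{special} we have, for $s<T$,
\[
\gamma(z,s)=G(z-\delta s),\qquad N(z,s)=V(z-\delta s,T-s),\qquad c(s)=b(T-s)+\delta s .
\]
Theorem \ref{general} gives \eqref{value} and the optimality of $L=\delta A^c$. Since $V$ is nondecreasing in $w$, the function $b$ is nonincreasing. So $c$ is nondecreasing, and strictly increasing where it is finite. Lemma \ref{construct} now gives \eqref{feedback}.

Suppose that $\delta A$ and $\delta A'$ both satisfy \eqref{feedback}. For a.e.\ $t$ with $A_t>A_t'$ and $\dot A_t>0$, we have $x+X_t\ge c(A_t)$. Hence $x+X_t>c(A'_t)$, and so $\dot A'_t=1$. Thus $(A-A')^+$ is nonincreasing and vanishes identically. By symmetry, $A=A'$.
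\end{proof}

Corollary \ref{dassios}, applied to this $c$, gives the law of the fuel that the optimal control has used by any time $t$.

\section{The optimal threshold}\label{sec_threshold}

We now study $b$. The proofs use only that $Y$ is a L\'evy process, that $G$ is nondecreasing and left-continuous, and that
\begin{equation}\label{intG}
\E\sup_{r\le\eq}|G(x+Y_r)|<\infty,\qquad x\in\R .
\end{equation}
We shall need this generality in Section \ref{sec_deadline}. Write $\mu(\tau):=\E\int_0^\tau \e^{-qt}\diff t$.

\subsection{Explicit bounds}

\begin{lemma}\label{renewal}
Let $\phi$ be lower semicontinuous with $\E\sup_{r\le\eq}|\phi(Y_r)|<\infty$, and let $w\in(0,\infty]$. For every stopping time $\tau\le w$,
\[
\E\int_0^\tau \e^{-qt}\phi(Y_t)\diff t\le\mu(\tau)\,\E\sup_{r\le w\wedge\eq}\phi(Y_r).
\]
\end{lemma}

\begin{proof}
By Blumenthal's law we may assume $\tau>0$ a.s. Take an independent Poisson process of rate $q$, and cut time into i.i.d.\ cycles as follows. A cycle ends at the next Poisson point, or when the rule $\tau$ applied to the increments of $Y$ in that cycle stops, whichever comes first. Let $g(t)$ be the start of the cycle containing $t$. By the renewal-reward theorem,
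\[
\frac1{\mu(\tau)}\E\int_0^\tau \e^{-qt}\phi(Y_t)\diff t=\lim_{n\to\infty}\frac1n\int_0^n\E\phi(Y_t-Y_{g(t)})\diff t .
\]
The age $t-g(t)$ is at most $w$, and at most the time since the last Poisson point. Reversing time at $t$ gives $\E\phi(Y_t-Y_{g(t)})\le\E\sup_{r\le w\wedge\eq}\phi(Y_r)$. Here lower semicontinuity ensures that the left limits produced by the reversal do not raise the supremum.
\end{proof}

\begin{proposition}\label{bounds}
For every $w\in(0,\infty]$,
\[
\sup\big\{x:\E G(x+\overline Y_{w\wedge\eq})\le0\big\}\ \le\ b(w)\ \le\ \sup\big\{x:\E[G(x+\overline Y_{\eq})\mid\eq\le w]\le0\big\}.
\]
\end{proposition}

\begin{proof}
The lower bound is Lemma \ref{renewal} with $\phi=G(x+\cdot)$.

For the upper bound, suppose that $V(x,w)=0$, so that $V(x,w')=0$ for all $w'\le w$. Fix $\varepsilon>0$. Let $\tau_0:=0$ and $\tau_{k+1}:=w\wedge\inf\{t>\tau_k:Y_t-Y_{\tau_k}<-\varepsilon\}$. The strong Markov property gives
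\[
\E\int_{\tau_k}^{\tau_{k+1}}\e^{-qt}G(x+Y_t-Y_{\tau_k})\diff t\le0 .
\]
For $t\in[\tau_k,\tau_{k+1})$ we have $Y_{\tau_k}\le\underline Y_t+\varepsilon$. Sum over $k$, and recall that $Y_t-\underline Y_t$ has the law of $\overline Y_t$. This gives $\int_0^w\e^{-qt}\E G(x-\varepsilon+\overline Y_t)\diff t\le0$. Now let $\varepsilon\downarrow0$.
\end{proof}

\begin{remark}
\rm At $w=\infty$ the two bounds agree, as expected from the index formula of \cite{KM}. In the spectrally negative setting of \cite{HPY}, and in their notation, $\overline Y_{\eq}$ is exponential with rate $\varphi(q)$. Inserting the law of $\underline X_{\eq}$ gives $\E G(x+\overline Y_{\eq})=\varphi(q)I(x)/\Phi(q)$. So we recover their equation $I(b^*)=0$ for the threshold with unlimited fuel.
\end{remark}

\subsection{An integral equation}

\begin{theorem}\label{equation}
Suppose that $G$ is continuous and strictly increasing, with a zero $b_0$. Then $b$ is bounded, continuous and nonincreasing on $(0,\infty]$, and $b(0+)=b_0$. It is the only bounded continuous function on $(0,\infty)$ such that
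\begin{equation}\label{inteq}
\int_0^w \e^{-qt}\,\E\, G\Big(\sup_{r\le t}\{b(w-r)+Y_t-Y_r\}\Big)\diff t=0,\qquad 0<w<\infty .
\end{equation}
\end{theorem}

For $G$ as in \eqref{GV}, the hypothesis holds whenever $h$ is differentiable and strictly convex and $h'$ takes the value $q\beta$.

\begin{proof}
Proposition \ref{bounds} gives $-\infty<b(\infty)\le b(w)\le b_0$ and $b(0+)=b_0$.

(i) \emph{Continuity.} Since $V(x,w')\uparrow V(x,w)$ as $w'\uparrow w\le\infty$, the function $b$ is left-continuous. For right-continuity, fix $w<\infty$ and $x<x':=b(w)$, and put
\[
\kappa:=\E\inf_{r\le w\wedge\eq}\{G(x'+Y_r)-G(x+Y_r)\}>0 .
\]
Let $0<\eta\le w$ and $\tau\le w+\eta$. Since $V(x',w)=0$, Lemma \ref{renewal} applied to $G(x+\cdot)-G(x'+\cdot)$ gives
\[
\E\int_0^{\tau\wedge w}\e^{-qt}G(x+Y_t)\diff t\le-\kappa\,\mu(\tau\wedge w).
\]
As $\e^{-qt}\p\{\tau>t\}$ is nonincreasing, $\mu(\tau)-\mu(\tau\wedge w)\le(\eta/w)\mu(\tau\wedge w)$. For $k>0$, use $G\le k+(G-k)^+$ and Lemma \ref{renewal} again to get
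\[
\E\int_{\tau\wedge w}^\tau \e^{-qt}G(x+Y_t)\diff t\le\mu(\tau\wedge w)\Big(\frac{k\eta}w+2\,\E\big(G(x+\overline Y_{\eq})-k\big)^+\Big).
\]
Choose $k$ large and then $\eta$ small, so that the bracket is less than $\kappa$. Then $V(x,w+\eta)=0$, and so $b(w+\eta)\ge x$.

(ii) \emph{The equation.} Put $M_{u,t}:=\sup_{u\le r\le t}\{b(w-r)-Y_r\}$. Let $x_k:=b(w)+k\varepsilon$, and let
\[
\sigma_k:=w\wedge\inf\{t<w:x_k+Y_t\le b(w-t)\},
\]
which is optimal for $V(x_k,w)$. Then $\sigma_0=0$, $\sigma_k\uparrow w$, and $x_k\le M_{0,t}\le x_{k+1}$ for $t\in[\sigma_k,\sigma_{k+1})$. The optimality of $\sigma_k$ and of $\sigma_{k+1}$ gives
\[
\E\int_{\sigma_k}^{\sigma_{k+1}}\e^{-qt}G(x_k+Y_t)\diff t\le0\le\E\int_{\sigma_k}^{\sigma_{k+1}}\e^{-qt}G(x_{k+1}+Y_t)\diff t .
\]
Summing over $k$,
\[
\E\int_0^w\e^{-qt}G(Y_t+M_{0,t}-\varepsilon)\diff t\le0\le\E\int_0^w\e^{-qt}G(Y_t+M_{0,t}+\varepsilon)\diff t .
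\]
The difference between $Y_t+M_{0,t}$ and $Y_t-\underline Y_t$ is bounded. So \eqref{intG} allows us to let $\varepsilon\downarrow0$, which gives \eqref{inteq}.

(iii) \emph{Uniqueness.} Let $\tilde b$ be a bounded continuous solution, and define $\tilde M$ from it as above. For a stopping time $\tau\le w$, apply \eqref{inteq} at the horizons $w$ and $w-\tau$, using the strong Markov property. This yields
\begin{equation}\label{uniq}
\E\int_0^\tau \e^{-qt}G(Y_t+\tilde M_{0,t})\diff t=\E\int_\tau^w\e^{-qt}\big[G(Y_t+\tilde M_{\tau,t})-G(Y_t+\tilde M_{0,t})\big]\diff t\le0 .
\end{equation}
Since $\tilde M_{0,t}\ge\tilde b(w)$, we get $V(\tilde b(w),w)=0$. Hence $\tilde b(w)\le b(w)$.

Conversely, let $x>\tilde b(w)$ and $\tau:=w\wedge\inf\{t<w:x+Y_t\le\tilde b(w-t)\}$. Then $\tilde M_{\tau,t}=\tilde M_{0,t}$ for $t\ge\tau$, so both sides of \eqref{uniq} vanish. Also $\tilde M_{0,t}\le x$ for $t<\tau$, with strict inequality for small $t$. As $G$ is strictly increasing, $V(x,w)>0$. Hence $b(w)\le\tilde b(w)$.
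\end{proof}

\begin{remark}
\rm Take $G$ as in \eqref{GV}, under the hypothesis of Theorem \ref{equation}. As the fuel is burnt, the threshold rises continuously towards $b_0$. It is constant if and only if $b(\infty)=b_0$, that is, if and only if $Y$ has nonincreasing paths. So the fuel-independence found in \cite{Kar} survives a bound on the rate only in that case. It returns in the limit $\delta\uparrow\infty$ with $X$ fixed. Indeed $b_0$ does not depend on $\delta$ and $\overline Y_{\eq}\downarrow0$, so $b\to b_0$ uniformly.
\end{remark}

\section{Spending the fuel by a deadline}\label{sec_deadline}

Let $T$ and $H$ be finite, and require that $A_D=T$ at the deadline $D:=T+H$. For a strategy $A\le T$ this is the same as $A\ge\underline A^H$. The \emph{slack}
\[
w_t:=H-(t-A_t)=(D-t)-(T-A_t)
\]
is the time for which the controller can still afford to idle.

Let $\chi(z)=z$, or else $\chi(z)=\e^{\theta z}$ with $\theta>0$ as in Assumption \ref{A1}. For $Z=X$ or $Z=Y$, and $w>0$, define
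\begin{equation}\label{m}
m_Z^+(w):=\chi^{-1}\Big(\sup_{0<\tau\le w}\frac1{\mu(\tau)}\E\int_0^\tau \e^{-qt}\chi(Z_t)\diff t\Big).
\end{equation}
Define $m_Z^-(w)$ in the same way with an infimum, and set $m^\pm_Z(0):=0$. In this section we use
\begin{equation}\label{a}
a(u):=-m_X^-\big((H-u)^+\big).
\end{equation}
The next lemma takes the place of the Wiener--Hopf factorization.

\begin{lemma}\label{finiteWH}
The function $a$ is bounded, uniformly continuous and nonincreasing. For $u\ge0$ and every linear combination $\phi$ of $1$ and $\chi$, we have $qR_{H-u}\phi=Q_u\phi$.
\end{lemma}

\begin{proof}
The function $m^-_X$ is the boundary of the stopping problem
\[
\sup_{\tau\le w}\E\int_0^\tau \e^{-qt}\big(\chi(x)-\chi(X_t)\big)\diff t .
\]
This problem has the form treated in Section \ref{sec_threshold}. If $\chi(z)=z$, take the process $-X$ and $G(z)=z$. If $\chi(z)=\e^{\theta z}$, put $\psi:=\log\E[\e^{\theta X_1}]$ and change measure with the martingale $\e^{\theta X_t-\psi t}$. Then take the process $-X$, the discount rate $q-\psi>0$, and $G(z)=\e^{\theta z}-1$. Condition \eqref{intG} holds because $G\ge-1$ and the mean of $\e^{-\theta X_1}$ under the new measure is $\e^{-\psi}<\e^{q-\psi}$.

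In both cases $b_0=0$. By Theorem \ref{equation}, $m_X^-$ is continuous and nonincreasing on $[0,H]$, which proves the first claim. Under the original measure, \eqref{inteq} reads
\[
\int_0^w\e^{-qt}\,\E\,\chi\Big(\sup_{r\le t}\{X_r+m_X^-(w-r)\}\Big)\diff t=\int_0^w\e^{-qt}\,\E\chi(X_t)\diff t .
\]
With $w=H-u>0$, this says $Q_u\chi(0)=qR_{H-u}\chi(0)$. The two operators also agree on constants, and the span of $1$ and $\chi$ is invariant under translation. Hence they agree on this span at every point. For $u\ge H$ both vanish.
\end{proof}

\begin{theorem}\label{deadline}
Let Assumption \ref{A1} hold, let $T,H\in(0,\infty)$, and let $a$ be given by \eqref{a}.
\begin{enumerate}
\item Suppose that $f(z,s)=k_0(s)+k_1(s)\chi(z)$ satisfies Assumption \ref{A2}. Define $N$ and $c$ by \eqref{N} with $\gamma=f/q$. Then $A^c\vee\underline A^H$ maximizes $J$ over strategies $A\le T$ with $A_D=T$. The maximum is
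\[
J(\underline A^H)+\int_0^Hq\e^{-qt}\,\E\,N\Big(x+\sup_{r\le t}\{X_r+m^-_X(H-r)\},\,0\Big)\diff t .
\]
\item Consider \eqref{problem} with $y=\delta T$ and the extra constraint $L_D=y$. Suppose that $h'-q\beta=k\,(\chi-\chi(x_0))$ for some $k>0$ and $x_0\in\R$. While fuel and slack are both positive, an optimal control has rate $\delta$ when $U_t$ is above, and rate $0$ when $U_t$ is below, the level
\begin{equation}\label{sum}
x_0-m_X^-(w_t)-m_Y^+\Big(\frac{y-L_t}\delta\Big).
\end{equation}
Once the slack is zero, it has rate $\delta$ until the fuel is gone.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemmas \ref{rewrite} and \ref{finiteWH}, $J(A\vee\underline A^H)=J(\underline A^H)+\J_\gamma(A)$ for every strategy $A\le T$. The strategies $A\vee\underline A^H$ are exactly those that meet the deadline. So (1) follows from Lemma \ref{verify}.

In (2), the function $f$ of \eqref{special} has the form required in (1). For $s<T$, we have $N(z,s)=0$ if and only if
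\[
\E\int_0^\tau \e^{-qt}\chi(z-\delta s+Y_t)\diff t\le\chi(x_0)\mu(\tau)\quad\text{for all }\tau\le T-s .
\]
Hence $c(s)=\delta s+x_0-m_Y^+(T-s)$, which is increasing. While the slack is positive, $A^c\vee\underline A^H$ coincides with $A^c$, and $Z^{A^c}_t=x+X_t+m_X^-(w_t)$. The definition of $A^c$ and Lemma \ref{construct} give \eqref{sum}.
\end{proof}

The special form of the cost was used in Lemma \ref{finiteWH}. We make no claim for other costs, or for a finite horizon at which fuel may be left over.

\section{Examples}\label{sec_examples}

\subsection{Quadratic cost}

Let $h(z)=\alpha z^2$ with $\alpha>0$, let $\E X_1^2<\infty$, and take $\chi(z)=z$. Without a deadline, Theorem \ref{main} gives
\[
b(w)=\frac{q\beta}{2\alpha}+\E[-\underline X_{\eq}]-m^+_Y(w).
\]
For every such L\'evy process and every $w\in(0,\infty]$, the last term is known within a factor of two:
\begin{equation}\label{two}
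\tfrac12\,\E\overline Y_{w\wedge\eq}\le m_Y^+(w)\le\E\overline Y_{w\wedge\eq}.
\end{equation}

Indeed, Proposition \ref{bounds} gives the upper bound, and the lower bound $\E[\overline Y_{\eq}\mid\eq\le w]$. By Spitzer's formula, $\E\overline Y_t=\int_0^tj(r)\diff r$ with $j(r)=\E Y_r^+/r$. This function is nonincreasing because $Y_r/r$ is a reverse martingale. For $r\le w<\infty$ we have $\p\{\eq>r\mid\eq\le w\}\ge \e^{-qr}(1-r/w)$. Chebyshev's integral inequality now gives
\[
\E[\overline Y_{\eq}\mid\eq\le w]\ge\int_0^wj(r)\e^{-qr}\Big(1-\frac rw\Big)\diff r\ge\frac12\int_0^wj(r)\e^{-qr}\diff r=\frac12\,\E\overline Y_{w\wedge\eq}.
\]

The upper bound in \eqref{two} is attained at $w=\infty$. The lower bound is approached as $w\downarrow0$ when $Y$ is a positive drift. In particular, near exhaustion $b(0+)-b(w)$ has the exact order of $\E\overline Y_w$. This is $\sqrt w$ if $X$ has a Gaussian part.

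\subsection{Time to build}

In the last two examples the price is $\e^{x+X_t}$, with $\E|X_1|<\infty$ and $d:=q-\log\E[\e^{X_1}]>0$. Put $\lambda:=\E\exp(\overline X_{\eq})$.

In the model of \cite{MP}, a project needs $T_0$ units of work. Work costs $k$ per unit, proceeds at a rate of at most one, and may be suspended freely. On completion the owner receives the current price. This is problem \eqref{J} with $T=\infty$ and
\[
f(z,s)=-qk\quad(s\le T_0),\qquad f(z,s)=d^2\e^z\quad(s>T_0).
\]
To see this, apply Lemma \ref{rewrite} with $H=\infty$. The reward per unit of work is $-k$ before completion and $d\e^z$ after it. After completion it is best to work forever, and this is worth the current price.

By \eqref{WH}, $\gamma$ equals $-k$ for $s\le T_0$ and $d\e^z/\lambda$ for $s>T_0$. So $N$ is the value of the same project when the price is divided by $\lambda$ and work can be abandoned but never suspended. Theorem \ref{general} shows that \emph{at every stage, the critical price for suspension is $\lambda$ times the critical price for abandonment}.

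\subsection{Swing contracts with fixed volume}

The holder must take a volume $T$ by a date $D>T$, at a rate of at most one, paying a strike $K>0$. By Lemma \ref{rewrite}, her profit $\E\int \e^{-qt}(\e^{x+X_t}-K)\diff A_t$ equals $J(A)$ for $f(z,s)=d\e^z-qK$. Apply Theorem \ref{deadline}(1) with $\chi(z)=\e^z$. Then $c(s)=\log(qK/d)-m_X^+(T-s)$. While volume and slack remain, it is therefore optimal to take at full rate above, and nothing below, the price
\[
\frac{qK}d\,\exp\big\{-m_X^-(w_t)\big\}\,\exp\big\{-m_X^+(T-A_t)\big\}.
\]
The exercise surface is thus a product of two functions of one variable, and the same two functions serve for all volumes, maturities and strikes.

\end{document}
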